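\documentclass[twoside,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SE}{\mathsf{SE}}
\newcommand{\SO}{\mathsf{SO}}
\newcommand{\SL}{\mathsf{SL}}
\newcommand{\bo}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cl}{C^\infty_{\mathrm{loc}}}
\newtheorem{Th}{Theorem}
\newtheorem{Co}{Corollary}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}

\title{Existence and loss of gait models beyond the perturbed Stokes regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

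\begin{document}
\maketitle

\begin{abstract}
Geometric and data-driven models of locomotion presuppose that changes of shape determine the motion of the body.
Kvalheim, Bittner and Revzen justified this for small inertia-damping ratio $\epsilon$ by constructing a globally attracting slow manifold, and they expected a bifurcation to destroy it at large $\epsilon$.
We give criteria for when this happens, for swimmers with prescribed shape, body inertia, linear drag and no added mass.

For a planar swimmer and a fixed gait satisfying an explicit nondegeneracy condition, the criterion is exact for all large $\epsilon$.
Each resonance between turning and striding defines a line and an ellipse.
If $N$ of the lines cut their ellipses, there are exactly $1+2N$ stride-periodic motions, and the gait determines the motion if and only if $N=0$.

For swimmers in the plane or in space that satisfy a holonomy condition, we prove a dichotomy at every $\epsilon>0$.
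All gaits determine the motion if and only if translation produces no drag torque and, in space, the inertia tensor is isotropic.
Near any gait starting at a shape where translation does produce torque, there are rapidly oscillating gaits that approximate arbitrary stride-to-stride dynamics, subject only to Liouville's formula.

Both outcomes occur among the swimmers simulated by those authors.
With one segment per paddle, a continuous slow manifold exists at every inertia.
With two or more, it is lost at large inertia for an open set of gaits.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper examines a premise of most reduced models of locomotion: once transients have died out, the way a body changes its shape determines how it moves.
A periodic change of shape is called a \emph{gait}.
In the Stokesian limit the premise holds exactly, because the viscous connection gives body velocity as a linear function of shape velocity \citep{SW87,KM96}.
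When the ratio $\epsilon$ of inertia to damping is small but positive, momentum becomes a state variable.
It is still slaved to the shape, through the attracting \emph{slow manifold} of \citet{EJ16} and \citet{KBR19}.
The latter authors used this manifold to fit models to recordings of a gait, with the aim of testing animal gaits for optimality and improving robot gaits on hardware.
Both applications treat performance as a function of the gait.

The simulations of \citet{KBR19} sweep six decades of $\epsilon$, well past the range covered by their theory.
In discussing them (\S4.3 of that paper), the authors anticipate a bifurcation at large $\epsilon$ in which the slow manifold disappears.
They leave open whether it occurs, for which bodies and gaits, and what takes the manifold's place.
Singular perturbation theory cannot decide these questions, because there is no longer a fast contraction to perturb from.

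We address them for bodies with linear drag and no added mass, a class which contains the simulated swimmers.
There are two main results.

The first, Thm.~\ref{th:high}, concerns one planar gait at large $\epsilon$.
Under a nondegeneracy condition, it counts all stride-periodic motions and decides whether the gait determines the motion, using only the signs of finitely many explicit discriminants.
One stable motion always spins nearly in place.
Either it attracts everything, or it coexists with cruising motions and there is no slow manifold.
Thus a nondegenerate gait that can cruise at high inertia cannot determine the motion.

The second, Thm.~\ref{th:univ}, concerns all gaits at one arbitrary $\epsilon$, in the plane or in space.
Suppose that fast strokes can supply arbitrary impulses, a holonomy condition made precise below, and that translation produces some drag torque about the center of mass.
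Then gaits uniformly close to a given one approximate \emph{every} stride map allowed by Liouville's formula, with any prescribed displacement.
Together with a persistence result (Thm.~\ref{th:persist}), this identifies exactly which swimmers satisfying the holonomy condition have a motion determined by every gait.

Earlier rigorous results on attracting locomotion cycles in this setting perturb from small inertia or weak forcing \citep{Jac12,EJ16,KBR19}.
Propulsion by body inertia was analyzed by \citet{GL09}, and complicated attractors were found numerically for a related driven body by \citet{BMV18}.
Our count of periodic motions uses classical resonant averaging \citep{AKN06}; the essential addition is that the same discriminants decide global attraction.
The proof of Thm.~\ref{th:univ} uses the saturation method of \citet{JK85} and \citet{AS05}.
Control of diffeomorphisms was developed by \citet{AC09}, and more recently by \citet{KPS25}, \citet{AK26} and \citet{BP26}.
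What is new here is the mechanism by which a single drag coefficient turns impulses into all volume-preserving transformations of momentum, and the classification that follows.

\section{Background}

The configuration space is $S\times\SE(n)$, where $n\in\{2,3\}$ and the shape space $S$ is a compact connected manifold.
The shape $r(t)$ is prescribed.
We put the body frame $g=(x,R)$ at the center of mass and write $(v,\omega)$ for the body velocity.
The kinetic energy is that of a material body of mass $m$, and $mL$ is its angular momentum in the body frame.
Drag is linear in velocity and scaled by $c$.
With $\epsilon=m/c$ and $\delta=1/\epsilon$, the equations of \citet{KM96}, in the form of \citet[App.~A]{KBR19}, become
\begin{equation}\label{eq:eom}
\begin{aligned}
\dot v&=-\omega\times v+\delta\,(f\dot r-Dv-b\,\Omega), &\Omega&=I^{-1}L,\\
\dot L&=-\omega\times L+\delta\,(\tau\dot r-b^Tv-E\,\Omega), &\omega&=\Omega-a\dot r,
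\end{aligned}
\end{equation}
together with $g^{-1}\dot g=(v,\omega)$.
All coefficients are smooth functions of $r$.
The inertia $I$ and the drag matrix $\left(\begin{smallmatrix}D&b\\ b^T&E\end{smallmatrix}\right)$ are symmetric and positive definite.
The one-form $a$ is the local mechanical connection.
The one-forms $f$ and $\tau$ give the drag force and torque caused by changing shape at zero momentum.
In the plane, $\omega,L,I,E$ are scalars, $\omega\times L=0$, and $\omega\times v=\omega Jv$.
Here $J=R_{\pi/2}$, and $R_\theta$ denotes rotation by $\theta$.

We call $z=(v,L)\in\R^d$ the \emph{momentum}, so $d=3$ or $d=6$.
The quadratic terms in Eqn.~\eqref{eq:eom} are orthogonal to $z$, so solutions exist for all time.
A gait is a smooth $T$-periodic curve $\gamma$ in $S$.
One stride sends $(z,g)$ to $(\Pi_\gamma(z),\,g\,\Gamma_\gamma(z))$.
We call $\Pi_\gamma$ the \emph{stride map} and $\Gamma_\gamma$ the \emph{displacement}.
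By Liouville's formula, $\Pi_\gamma$ has the constant Jacobian determinant
\begin{equation}\label{eq:liouville}
j(\gamma)=\exp\Big(-\delta\int_0^T\big(\tr D+\tr(EI^{-1})\big)\,\dd t\Big)\in(0,1).
\end{equation}

\begin{Def}
A gait \emph{determines the motion} if any two solutions of Eqn.~\eqref{eq:eom} driven by it satisfy $|z(t)-z'(t)|\to0$ as $t\to\infty$.
If the shape obeys a second-order differential equation with a compact invariant set $\Lambda\subset\mathsf TS$, a \emph{slow manifold} over $\Lambda$ is a continuous invariant graph $z=h(r,\dot r)$ such that $|z(t)-h(r(t),\dot r(t))|\to0$ for all solutions over $\Lambda$.
\end{Def}

This keeps the global attraction in \citet[Thm.~2]{KBR19} and drops smoothness and normal hyperbolicity.
A gait that fails to determine the motion rules out a slow manifold over any set containing it.

\begin{Def}
A swimmer is \emph{balanced} if $b\equiv0$ and, when $n=3$, $I(r)$ is a multiple of the identity for every $r$.
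\end{Def}

When a loop in $S$ is traversed very quickly, only the terms containing $\dot r$ act.
In the limit $x$ stays fixed and
\begin{equation}\label{eq:impulse}
R^{-1}\dd R=-a,\qquad \dd v=a\times v+\delta f,\qquad \dd L=a\times L+\delta\tau .
\end{equation}
This is parallel transport for a principal connection with group $\SO(n)\ltimes\R^d$, which we call the \emph{impulse connection}.
The factor $\delta$ only rescales $z$.

\begin{Def}
The \emph{holonomy condition} holds at $r_0$ if the curvature of the impulse connection and its iterated covariant derivatives at $r_0$ span a space containing the translations $\R^3$ when $n=2$, or the whole Lie algebra when $n=3$.
\end{Def}

This rank condition does not depend on $\epsilon$.
When $n=2$ and $a=0$, it asks that the derivatives of all orders of $(\dd f,\dd\tau)$ at $r_0$ span $\R^3$.
We use it through a standard fact \citep[Ch.~II, \S10]{KN63}: the span is a Lie algebra, and each element of the corresponding connected group is the holonomy of a loop in any given neighborhood of $r_0$.

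\section{Existence and Loss of Reduced Models}

The proofs for this section are in the appendices.
For planar swimmers we write
\[
\tilde f=f-J\,\dd b-b\,a .
\]

\subsection{One gait at high inertia}\label{sec:high}

Let $n=2$ and fix a gait $\gamma$.
Without drag, $L$ is constant and the body turns through the angle
\[
\Theta_L(t)=\int_0^t(L/I-a\dot\gamma)\,\dd s .
\]
The turn per stride, $\Theta(L)=\Theta_L(T)$, is an increasing affine function of $L$.
For $k\in\Z$, define the \emph{resonance} $L_k$ by $\Theta(L_k)=2\pi k$.
Writing $R=R_{\Theta_L(t)}$, set
\begin{gather*}
\bar D(L)=\int_0^TRDR^T\dd t,\qquad \bar b(L)=\int_0^TRb\,\dd t,\qquad \bar f(L)=\int_0^TR\tilde f\dot\gamma\,\dd t,\\
\bar E=\int_0^T\frac EI\,\dd t,\qquad L_*=\frac1{\bar E}\oint_\gamma\tau,\qquad \bar\tau(L)=\bar E\,(L_*-L).
\end{gather*}
Let $D_k,b_k,f_k,\tau_k$ be the values of $\bar D,\bar b,\bar f,\bar\tau$ at $L_k$.
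At resonance, the balances of mean torque and mean power for a velocity $u\in\R^2$ are
\begin{equation}\label{eq:balance}
b_k\cdot u=\tau_k,\qquad u\cdot D_ku=f_k\cdot u .
\end{equation}
These describe a line and an ellipse, possibly degenerate.
On the solid ellipse $u\cdot D_ku\le f_k\cdot u$, the quantity $2b_k\cdot u$ fills the interval with center $b_k\cdot D_k^{-1}f_k$ and squared radius $(b_k\cdot D_k^{-1}b_k)(f_k\cdot D_k^{-1}f_k)$.
We therefore define
\begin{equation}\label{eq:disc}
\Delta_k=(b_k\cdot D_k^{-1}b_k)(f_k\cdot D_k^{-1}f_k)-(2\tau_k-b_k\cdot D_k^{-1}f_k)^2 .
\end{equation}
If $\Delta_k>0$, Eqn.~\eqref{eq:balance} has exactly two solutions, both transverse.
If $\Delta_k<0$, the line misses the solid ellipse.
We call $\gamma$ \emph{nondegenerate} if $\tau_k\ne0$ and $\Delta_k\ne0$ for all $k$, and we put $N=\#\{k:\Delta_k>0\}$.

\begin{Prop}\label{prop:generic}
The number $N$ is finite, and the nondegenerate gaits of period $T$ form a $C^1$-open set.
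Suppose that $S$ is a torus of joint angles, the coefficients are real-analytic, and the holonomy condition holds at some shape.
Then nondegenerate gaits are $C^\infty$-dense among contractible gaits.
\end{Prop}

\begin{Th}\label{th:high}
Let $\gamma$ be a nondegenerate gait of a planar swimmer.
There is $\epsilon_0$ such that the following hold for all $\epsilon>\epsilon_0$.
\begin{enumerate}
\item[(i)] Eqn.~\eqref{eq:eom} has exactly $1+2N$ solutions of period $T$.
One is a \emph{spinning motion}, with $(v,L)=(0,L_*)+\bo(1/\epsilon)$.
The others are \emph{cruising motions}, one for each $k$ and each solution $u$ of Eqn.~\eqref{eq:balance}.
They satisfy $u\neq0$ and $(v(0),L(0))=(u,L_k)+\bo(1/\epsilon)$.
\item[(ii)] The spinning motion is exponentially stable and attracts the solution with $z(0)=0$.
If $N=0$, it attracts every solution.
Hence $\gamma$ determines the motion if and only if $N=0$.
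\item[(iii)] A cruising motion is unstable if $u\cdot Jb_k<0$.
It is exponentially stable if $u\cdot Jb_k>0$ and
\[
-(\tr D_k+\bar E)<\sigma<0,\qquad\text{where}\quad \sigma=\frac{(f_k-2D_ku)\cdot Jb_k}{u\cdot Jb_k}.
\]
\end{enumerate}
\end{Th}

\begin{Rem}
When $N=0$, every solution eventually has speed $\bo(1/\epsilon)$.
So if a nondegenerate gait can sustain a speed bounded away from zero as $\epsilon\to\infty$, it has no slow manifold at large $\epsilon$.
\end{Rem}

\subsection{All gaits at one inertia}

For a planar swimmer, let $D_-$ be the least eigenvalue of $D$ over $S$, and put
\[
I_-=\min I,\quad \mu=\min E/I,\quad \beta=\max|b|,\quad W=\max|DJb|,\quad V=\sup_t|\tilde f\dot r| .
\]

\begin{Th}\label{th:persist}
Let $r(t)$ have bounded velocity.
Assume either that the swimmer is balanced, with $\epsilon>0$ arbitrary, or that $n=2$ and
\begin{equation}\label{eq:gain}
\beta\,(\epsilon V+W)<D_-^2\,\mu\,I_- .
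\end{equation}
Then any two solutions of Eqn.~\eqref{eq:eom} converge to each other exponentially.
Under the same assumption, with $V$ maximized over $\Lambda$, there is a slow manifold over any compact invariant set $\Lambda$ of smooth shape dynamics.
\end{Th}

The next theorem shows what any nonzero value of $b$ makes possible.

\begin{Th}\label{th:univ}
Let $n\in\{2,3\}$ and $\epsilon>0$.
Let $\gamma$ be a gait such that the holonomy condition holds at $r_0=\gamma(0)$ and $b(r_0)\ne0$.
Let $\Psi$ be any diffeomorphism of $\R^d$ with Jacobian determinant identically $j(\gamma)$, and let $\Gamma\colon\R^d\to\SE(n)$ be any smooth map.
Then there are gaits $\gamma_i$ with the same period as $\gamma$ such that
\[
\gamma_i\to\gamma\ \text{ uniformly},\qquad (\Pi_{\gamma_i},\Gamma_{\gamma_i})\to(\Psi,\Gamma)\ \text{ in }\Cl .
\]
\end{Th}

\begin{Rem}
The condition on $\Psi$ is necessary, since $j$ is continuous under uniform convergence of gaits.
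The $\gamma_i$ that we construct contain small, very fast oscillations.
This is consistent with the slow manifold at small $\epsilon$, which requires control of derivatives of the shape.
\end{Rem}

\begin{Co}\label{co:dich}
Suppose the holonomy condition holds at every shape.
The following are equivalent.
\begin{enumerate}
\item[(a)] The swimmer is balanced.
\item[(b)] For every $\epsilon>0$, every gait determines the motion.
\item[(c)] For some $\epsilon>0$, every gait determines the motion.
\end{enumerate}
\end{Co}

\begin{Co}\label{co:many}
In the setting of Thm.~\ref{th:univ}, choose any $g_1,\dots,g_k\in\SE(n)$.
Every uniform neighborhood of $\gamma$ contains a gait with $k$ distinct exponentially stable periodic motions whose displacements are as close as desired to $g_1,\dots,g_k$.
It also contains a gait whose stride map has a horseshoe.
\end{Co}

\section{Application to the Paddle Swimmers}

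The swimmers of \citet[\S4.1]{KBR19} have a central link of length $1$ carrying all the mass.
Two massless paddles, each a chain of segments, are hinged at its midpoint.
Thus $a=0$ and $I$ is constant.
Drag per unit length is $1$ along a link and $2$ across it.
Let $\ell$ be the length of a paddle, and write $t_\phi=(\cos\phi,\sin\phi)$ and $n_\phi=Jt_\phi$.

\subsection{One segment per paddle}

\begin{Prop}
With one segment per paddle and $\ell\le\frac12$, which includes the simulated swimmer, Eqn.~\eqref{eq:gain} holds for every $\epsilon$ and every shape trajectory.
Hence every gait determines the motion, and the slow manifold exists at every inertia.
\end{Prop}

\begin{proof}
Let $\phi_1,\phi_2$ be the paddle angles.
Integrating the drag along the links gives
\[
b=\ell^2(n_{\phi_1}+n_{\phi_2}),\qquad f=-\ell^2(n_{\phi_1}\dd\phi_1+n_{\phi_2}\dd\phi_2),\qquad E=\tfrac16+\tfrac43\ell^3 ,
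\]
and the eigenvalues of $D$ lie in $[1+2\ell,\,2+4\ell]$.
Since $J\,\dd b=f$, we have $\tilde f=0$ and $V=0$.
Also $\mu I_-=E$ and $\beta W\le4\ell^4(2+4\ell)$.
It therefore suffices that $8\ell^4<(1+2\ell)(\frac16+\frac43\ell^3)$.
At $\ell=\frac12$ this reads $\frac12<\frac23$, and dividing by $\ell^4$ shows that it persists for smaller $\ell$.
\end{proof}

\subsection{Two or more segments per paddle}

\begin{Prop}
With at least two segments per paddle, the holonomy condition holds at every shape, and $b\neq0$ on a dense open set of shapes.
There is a nonempty $C^1$-open set of gaits, each of which has at least two stable periodic motions for all sufficiently large $\epsilon$.
\end{Prop}

\begin{proof}
Freeze one paddle.
In the other, let the first segment have length $\ell_1$ and angle $\phi$ in the body frame.
Keep the rest straight, with length $\ell_2$ and angle $\psi$, and put $\chi=\psi-\phi$.
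The force on this paddle and its dissipation are
\begin{gather*}
f=-\ell_1^2n_\phi\,\dd\phi-\ell_1\ell_2(n_\phi+\cos\chi\,n_\psi)\,\dd\phi-\ell_2^2n_\psi\,\dd\psi,\\
A\dot\phi^2+2B\dot\phi\dot\psi+\tfrac23\ell_2^3\dot\psi^2,\qquad A=\tfrac23\ell_1^3+\ell_1^2\ell_2(1+\cos^2\chi),\quad B=\ell_1\ell_2^2\cos\chi .
\end{gather*}
A rigid rotation increases $\phi$ and $\psi$ equally, so $\tau=-(A+B)\,\dd\phi-(B+\frac23\ell_2^3)\,\dd\psi$.
Hence
\begin{equation}\label{eq:curv}
(\dd f,\dd\tau)=-\ell_1\ell_2\,\big(t_{2\psi-\phi},\ 2\sin\chi\,(\ell_2+\ell_1\cos\chi)\big)\,\dd\phi\wedge\dd\psi .
\end{equation}
The three component functions are linearly independent.
By analyticity, a covector annihilating all derivatives of the curvature at one shape would annihilate the curvature everywhere, so it is zero.
This is the holonomy condition.
The function $b$ is analytic, and it is nonzero when the paddles are straight and parallel.

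Now let the second paddle mirror the first in the body axis.
Let $(\phi,\psi)$ traverse a small circle about $(\phi_0,\phi_0)$, where $\cos\phi_0\ne0$.
By symmetry, $L_*=L_0=\tau_0=0$, $D_0=\operatorname{diag}(d_1,d_2)$, $f_0=(p,0)$ and $b_0=(0,q)$.
Eqn.~\eqref{eq:curv} and Stokes' theorem give $p\ne0$.
Also $q\neq0$, since $b=(0,2\ell^2\cos\phi_0)$ at the center of the circle.
Thus $\Delta_0=p^2q^2/(d_1d_2)>0$.
The solution $u=(p/d_1,0)$ of Eqn.~\eqref{eq:balance} has $u\cdot Jb_0=-pq/d_1$ and $\sigma=-d_1$.

Reversing the circle changes the sign of $p$ but not of $q$.
For one orientation, therefore, the strict stability inequalities of Thm.~\ref{th:high}(iii) hold, and they persist for nearby gaits.
The nearby nondegenerate gaits form a nonempty open set by Proposition~\ref{prop:generic}.
At large $\epsilon$, each has a stable spinning motion and a stable cruising motion.
\end{proof}

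\subsection{Discussion}

The anticipated loss of the slow manifold depends on the body.
It never occurs for the swimmer with one-segment paddles.
One more joint per paddle produces it for slightly asymmetric breaststrokes, and brings Thm.~\ref{th:univ} into force at every $\epsilon$.

The distinction matters for optimization on hardware.
For the bistable gaits above, speed depends on the initial momentum as well as on the gait.
By Thm.~\ref{th:high}(ii), trials started from zero momentum at large $\epsilon$ all end in the spinning motion, so they miss the stable cruising motion.

Three limits of these results should be kept in mind.
\begin{enumerate}
\item The graph in Thm.~\ref{th:persist} is only shown to be continuous.
In the other direction, loss of a global slow manifold leaves room for a separate local model near each stable motion.
\item Thm.~\ref{th:high} is planar and excludes degenerate gaits, among them the exactly mirror-symmetric ones.
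When $N>0$, it does not classify attractors other than those of period $T$.
\item Added mass, fluid memory and feedback from momentum to shape are outside the model.
\end{enumerate}

\section{Conclusion}

Beyond the perturbed Stokes regime, the existence of a shape-to-motion model is governed by the coupling $b$ between translation and torque.
For a nondegenerate planar gait at high inertia, the discriminants $\Delta_k$ decide the matter exactly.
Under the holonomy condition, balanced swimmers are the only ones whose motion is determined by every gait.
Where $b\ne0$, the only constraint on limiting stride maps is the contraction of volume.
Natural next steps are a gait-by-gait criterion in space and a treatment of added mass.

\appendix

\section{Appendix A --- Persistence of the Slow Manifold}

For $n=2$, substitute $u=v-\delta Jb(r)$ in Eqn.~\eqref{eq:eom}.
Using $J^2=-1$, $b\cdot Jb=0$ and $\omega-\Omega=-a\dot r$, we get
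\begin{equation}\label{eq:u}
\dot u=-\omega Ju+\delta\,(\tilde f\dot r-\delta DJb-Du),\qquad
\dot L=\delta\,(\tau\dot r-b\cdot u-EL/I).
\end{equation}
Now $L$ enters the first equation only through a rotation.
In terms of upper right derivatives,
\begin{equation}\label{eq:bounds}
\tfrac{\dd}{\dd t}|u|\le\delta\,(V+\delta W-D_-|u|),\qquad
\tfrac{\dd}{\dd t}|L|\le\delta\,(|\tau\dot r|+\beta|u|-\mu|L|).
\end{equation}
The difference $(\eta,\lambda)=(u-u',L-L')$ of two solutions satisfies
\begin{equation}\label{eq:diff}
\dot\eta=-\omega J\eta-\delta D\eta-(\lambda/I)Ju',\qquad
\dot\lambda=-\delta\,(b\cdot\eta+E\lambda/I),
\end{equation}
where $\omega$ belongs to the unprimed solution.

\begin{proof}[Proof of Thm.~\ref{th:persist}]
Let $n=2$.
A balanced swimmer has $\beta=0$, so we may assume Eqn.~\eqref{eq:gain}.
Choose $F>V+\delta W$ with $\beta\epsilon F<D_-^2\mu I_-$.
By Eqn.~\eqref{eq:bounds}, every solution enters the set $|u|\le F/D_-$ and stays there.
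From then on, Eqn.~\eqref{eq:diff} gives
\[
\tfrac{\dd}{\dd t}|\eta|\le-\delta D_-|\eta|+\frac{F}{D_-I_-}|\lambda|,\qquad
\tfrac{\dd}{\dd t}|\lambda|\le\delta\beta|\eta|-\delta\mu|\lambda| .
\]
The comparison matrix has nonnegative off-diagonal entries, negative trace and positive determinant.
So $(\eta,\lambda)$ decays exponentially.

For a balanced swimmer in space, $\Omega\times L=0$.
The equation for $L$ is then affine, and its linear part is a skew matrix minus $\delta E/I$.
Hence $L$ is bounded and $L-L'$ decays exponentially.
Since $b=0$, $v$ is bounded too.
With $D_-$ again the least eigenvalue of $D$, we have $\frac{\dd}{\dd t}|v-v'|\le-\delta D_-|v-v'|+C|L-L'|$, which gives the same conclusion.

The graph is obtained by the usual pullback construction \citep{Sta97}.
For $y\in\Lambda$, follow the shape trajectory that passes through $y$ at time $0$.
Start at time $-s$ with $(u,L)=0$, or $z=0$ if $n=3$, and let $h_s(y)$ be the momentum at time $0$.
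These solutions are uniformly bounded and obey the estimates above from the start.
Thus the continuous maps $h_s$ converge uniformly as $s\to\infty$.
The graph of the limit is invariant, and it attracts every solution by the first part of the proof.
\end{proof}

\section{Appendix B --- The High-Inertia Limit}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
We have $\bar D\ge TD_-$.
The functions $\bar b$ and $\bar f$ are bounded in $L$, while $|\tau_k|\to\infty$ as $|k|\to\infty$.
All of this is locally uniform in $\gamma\in C^1$.
So near any gait, $\tau_k\neq0$ and $\Delta_k<0$ for all but a fixed finite set of $k$.
Finiteness and openness follow.

For density, lift contractible gaits to loops in the universal cover of the torus.
Along a straight segment between two loops, $\tau_k$ and $\Delta_k$ are analytic.
It thus suffices to find, for each $k$, one gait at which both are nonzero.
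Any gait with $f_k=0$ and $\tau_k\ne0$ will do.
For $k\ne0$, take a constant gait.
For $k=0$, apply the holonomy condition with $\SO(2)$ replaced by its universal cover.
It gives a small loop with $\oint a=0$ whose holonomy is a nonzero translation of $L$ alone.
For this loop $L_0=0$ and $\tau_0=\oint\tau\ne0$.
Moreover, $R\tilde f\dot\gamma=Rf\dot\gamma-\frac{\dd}{\dd t}(RJb)$ when $L=0$, so $f_0=\oint Rf=0$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{th:high}]~\\
\textit{Expansion of the stride map.}
We work in the coordinates $(u,L)$.
By Eqn.~\eqref{eq:bounds}, there is a compact set $K$, independent of $\delta\in(0,1]$, which is positively invariant, absorbs every solution, and contains the state $z=0$.
The stride map $\Pi_\delta\colon(u,L)\mapsto(u^+,L^+)$ is jointly smooth in $(u,L,\delta)$, including at $\delta=0$.
Put $\theta(t)=\int_0^t\omega\,\dd s=\Theta_L(t)+\bo(\delta)$.
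Integrating Eqn.~\eqref{eq:u} for $R_\theta u$ and $L$ gives
\begin{equation}\label{eq:expand}
\begin{aligned}
u^+&=R_{-\Theta(L)}u+\bo(\delta),\\
\tfrac12|u^+|^2&=\tfrac12|u|^2+\delta\cP+\bo(\delta^2), &\cP&=u\cdot(\bar f(L)-\bar D(L)u),\\
L^+&=L+\delta\cT+\bo(\delta^2), &\cT&=\bar\tau(L)-\bar b(L)\cdot u .
\end{aligned}
\end{equation}
The errors are uniform on $K$, together with their derivatives.
Since every $\tau_k$ is nonzero, $L_*$ is not a resonance.

\textit{Counting periodic motions.}
All fixed points lie in $K$.
Any limit of fixed points as $\delta\to0$ satisfies $R_{-\Theta(L)}u=u$ and $\cT=\cP=0$.
So it is either $(0,L_*)$, or $(u,L_k)$ with $u$ solving Eqn.~\eqref{eq:balance}.
In the second case $u\ne0$, because $\tau_k\ne0$.
There are $1+2N$ such points.

Near $(0,L_*)$, apply the implicit function theorem to $(u^+-u,\,(L^+-L)/\delta)$.
At $\delta=0$ its derivative is block triangular, with invertible diagonal blocks $R_{-\Theta(L_*)}-1$ and $-\bar E$.
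Near $(u,L_k)$, use coordinates $\varphi=\arg u$ and $s=|u|^2/2$, and apply it to
\[
\big(\varphi^+-\varphi,\ (s^+-s)/\delta,\ (L^+-L)/\delta\big).
\]
At $\delta=0$ this map is $(2\pi k-\Theta(L),\cP,\cT)$.
Its derivative is invertible because $\Theta'>0$ and the line crosses the ellipse transversely.
Each limit point therefore continues to exactly one fixed point, smooth in $\delta$.
This proves (i).

\textit{A basin independent of $\delta$.}
Let $(u',L')$ be the spinning motion.
Then $u'(t)=\bo(\delta)$, and $\kappa(t)=b+Ju'/(\delta I)$ is smooth in $\delta$ at $0$.
Let $y=(\eta,\lambda)$ be the initial difference between another solution and this one, and put $\varrho=\delta+|y|$.
By Eqn.~\eqref{eq:diff}, for $0\le t\le T$,
\begin{gather*}
\eta(t)=R_{-\Theta_{L_*}(t)}\eta+\bo(\varrho|y|),\qquad \lambda(t)=\lambda+\bo(\delta|y|),\\
\tfrac{\dd}{\dd t}\tfrac12|y(t)|^2=-\delta\,\big(\eta\cdot D\eta+E\lambda^2/I+\lambda\,\kappa\cdot\eta\big)(t).
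\end{gather*}
Hence there is a fixed vector $q$ such that
\[
\tfrac12|y^+|^2-\tfrac12|y|^2=-\delta\,\big(\eta\cdot\bar D(L_*)\eta+\bar E\lambda^2+\lambda\,q\cdot\eta\big)+\bo(\delta\varrho|y|^2).
\]
Solve $(R_{\Theta(L_*)}-1)q'=q$, and set $H=\frac12|y|^2+\delta\lambda\,q'\cdot\eta$.
The increment of the added term cancels the cross term above, up to the same error.
So for small $\varrho$, $H$ is comparable to $|y|^2$ and $H^+-H\le-c_0\delta|y|^2$, with $c_0>0$ fixed.
Thus the spinning motion is exponentially stable.
For all small $\delta$, its basin contains a fixed set $\cU=\{|u|<\rho,\ |L-L_*|<\rho\}$.

\textit{Global attraction when $N=0$.}
Suppose that, for a sequence $\delta\to0$, some orbit of $\Pi_\delta$ never enters $\cU$.
Time averages along it yield an invariant probability measure on the compact set $K\setminus\cU$.
Let $\nu$ be a weak limit of these measures.
Then $\nu$ is invariant under $\Pi_0$, and $\nu(\cU)=0$.
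For any smooth function $G(s,L)$, where $s=|u|^2/2$, divide the invariance identity by $\delta$ and use Eqn.~\eqref{eq:expand}.
In the limit,
\begin{equation}\label{eq:stat}
\int(G_s\cP+G_L\cT)\,\dd\nu=0 .
\end{equation}

Let $w(L)$ be the conditional mean of $u$ given $L$.
Invariance under $\Pi_0$ gives $R_{-\Theta(L)}w=w$ almost surely, so $w=0$ away from the resonances.
Taking $G=G(L)$ in Eqn.~\eqref{eq:stat} gives $\bar b\cdot w=\bar\tau$ almost surely.
Therefore $L$ takes only finitely many values, each of them $L_*$ or a resonance.

Next take $G=s\,\chi(L)$, where $\chi$ equals $1$ near one of these values and $0$ near the others.
Eqn.~\eqref{eq:stat} then shows that the conditional mean of $u\cdot\bar Du$ equals $\bar f\cdot w$.
At a resonance, Jensen's inequality gives $w\cdot D_kw\le f_k\cdot w$, while $b_k\cdot w=\tau_k$.
This contradicts $\Delta_k<0$.
At $L_*$ we have $w=0$, so $u=0$ almost surely.
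Hence $\nu$ is the point mass at $(0,L_*)$, which contradicts $\nu(\cU)=0$.

\textit{Starting from zero momentum.}
Now let $N$ be arbitrary, and start at $u=\bo(\delta)$, $L=0$.
Choose $\rho'<\rho$ with $\rho'\sup|\bar b|<\bar E\rho/2$.
Consider the initial run of strides during which $|u|\le\rho'$ and $|L-L_*|\ge\rho$.
In each of them, $L$ moves toward $L_*$ by an amount between $\delta\bar E\rho/3$ and $C\delta$.
The run therefore lasts $\bo(1/\delta)$ strides.
For any $\zeta>0$, only $\bo(1+\zeta/\delta)$ of them have $L$ within $\zeta$ of a resonance.

Let $0\le\chi(L)\le1$ be smooth, equal to $1$ near the resonances and supported within $\zeta$ of them.
Put $G=u\cdot(R_{\Theta(L)}-1)^{-1}(1-\chi)\bar f$.
This function is smooth, and
\[
(1-\chi)\bar f\cdot u=G\circ\Pi_0-G=G\circ\Pi_\delta-G+\bo(\delta),
\]
with a constant depending on $\zeta$.
Sum the second line of Eqn.~\eqref{eq:expand}, using $\cP\le\bar f\cdot u$.
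The terms in $G$ telescope, so $|u|^2\le C\zeta+C_\zeta\delta$ throughout the run and at its end.
Choosing $\zeta$ and then $\delta$ small makes this less than $\rho'^2$.
The run must therefore end in $\cU$.
This completes (ii), since two distinct periodic solutions cannot converge to each other.

\textit{Stability of cruising.}
Assume $u\cdot Jb_k\ne0$.
In the coordinates $(\varphi,s,L)$, let $M$ be the derivative of $\Pi_\delta$ at the fixed point, minus the identity.
Its first row is $(0,0,-\Theta')+\bo(\delta)$.
Its other rows are $\delta\nabla\cP+\bo(\delta^2)$ and $\delta\nabla\cT+\bo(\delta^2)$.
Its characteristic polynomial is thus
\[
x^3+\bo(\delta)x^2+\big(\delta\Theta'\cT_\varphi+\bo(\delta^2)\big)x-\delta^2\Theta'(\cP_s\cT_\varphi-\cP_\varphi\cT_s)+\bo(\delta^3).
\]
Here $\cT_\varphi=u\cdot Jb_k$.
The quotient $(\cP_s\cT_\varphi-\cP_\varphi\cT_s)/\cT_\varphi$ is the derivative of $\cP$ with respect to $s$ along the line $\cT=0$, which is $\sigma$.
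The roots are therefore $\delta\sigma+\bo(\delta^2)$ and $\pm\sqrt{-\delta\Theta'\cT_\varphi}+\bo(\delta)$.

If $\cT_\varphi<0$, one multiplier exceeds $1$.
If $\cT_\varphi>0$, one multiplier is $1+\delta\sigma+\bo(\delta^2)$ and the other two are complex conjugates.
By Eqn.~\eqref{eq:liouville}, their squared modulus is $1-\delta(\tr D_k+\bar E+\sigma)+\bo(\delta^2)$.
This proves (iii).
\end{proof}

\section{Appendix C --- Realization of Arbitrary Stride Maps}

Throughout this appendix, $\epsilon$ is fixed, the holonomy condition holds at $r_0$, and the coefficients of frozen-shape equations are evaluated at $r_0$.

\subsection{Instantaneous motions}

A \emph{stroke} is a smooth path in $S$ equal to $r_0$ near both ends.
Its \emph{size} is its duration plus its diameter, and it has an evolution map on $\R^d\times\SE(n)$.
A map defined on an open subset of this space is \emph{instantaneous} if it is a $\Cl$ limit of evolution maps of strokes whose sizes tend to zero.
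This class is closed under composition and under $\Cl$ limits.

We write $(Y;\xi)$ for the vector field $\dot z=Y(z)$, $g^{-1}\dot g=\xi(z)$, where $\xi=(\xi_v,\xi_\omega)$.
We write just $Y$ when $\xi=0$.
The bracket is
\begin{equation}\label{eq:bracket}
[(Y;\xi),(Y';\xi')]=\big([Y,Y'];\ Y\xi'-Y'\xi+[\xi,\xi']\big).
\end{equation}
Let $\cW$ be the set of such fields whose time-$t$ maps are instantaneous on their domains for every $t\ge0$, and let $\cL=\cW\cap(-\cW)$.
An \emph{admissible map} is a composition of flow maps of complete fields in $\cL$.
We write $\equiv$ for equality modulo $\cL$.

Freezing the shape at $r_0$ gives the field
\[
X=\big(B(z)-\delta(Dv+b\Omega,\ b^Tv+E\Omega);\ v,\ \Omega\big),\qquad B(z)=(-\Omega\times v,\,-\Omega\times L).
\]
The quadratic field $B$ is nonzero and divergence-free.
The pullback $\phi^*X$ is $X$ written in new variables, where $\phi$ sends the new variables to the old ones.

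\begin{Lem}\label{lem:rules}
\begin{enumerate}
\item[(a)] $\cW$ is a closed convex cone and $\cL$ is a closed Lie algebra.
Both are invariant under admissible maps.
\item[(b)] If $\phi_s$ are admissible, $p>0$, and $\phi_s^*X\equiv s^pZ+o(s^p)$ as $s\to\infty$, then $Z\in\cW$.
In particular, if $\phi_s^*X\equiv X+sZ$ for all real $s$, then $Z\in\cL$.
\item[(c)] Suppose the orbit of $Z\in\cW$ under a compact group of admissible maps spans a finite-dimensional space and has average zero.
Then $Z\in\cL$.
\item[(d)] $\cL$ contains all constant fields $Y$.
If $n=3$, it also contains $\rho_\zeta=(v\times\zeta,\,L\times\zeta;\,0,\zeta)$ for every $\zeta\in\R^3$.
\end{enumerate}
\end{Lem}

\begin{proof}
(a) Closedness follows from continuous dependence of flows on vector fields.
Sums and brackets follow from the Trotter and commutator product formulas.
These converge with all derivatives on compact subsets of the domain of the limiting flow.
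Invariance holds because pullback conjugates flows.

(b) The time-$t$ map of $\phi_s^*X$ is the conjugate by $\phi_s$ of waiting at $r_0$ for time $t$.
Let $Y_s\in\cL$ be such that $s^{-p}\phi_s^*X+Y_s\to Z$.
By the Trotter formula, the time-$t$ map of $s^{-p}\phi_s^*X+Y_s$ is a limit of evolution maps of strokes whose sizes tend to $ts^{-p}$.
Now let $s\to\infty$.

(c) A linear functional that is nonnegative on the orbit has average zero, so it vanishes on the orbit.
Hence the convex cone generated by the orbit is its whole span, and it contains $-Z$.

(d) Traverse a fixed loop in time $t\to0$.
After rescaling time, the equations are Eqn.~\eqref{eq:impulse} plus $t$ times a smooth field.
The evolution maps thus converge in $\Cl$ to the holonomy of the loop.
By the holonomy condition, the flow maps of the listed fields are holonomies of arbitrarily small loops.
\end{proof}

\subsection{Generating linear maps}

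\begin{Lem}\label{lem:linear}
If $b(r_0)\ne0$, then $\cL$ contains the linear fields $\mathfrak{sl}_d$ and all $(0;\xi)$ with $\xi$ constant.
If $n=3$ and $I(r_0)$ is not scalar, then $\cL$ contains $\mathfrak{sl}_3$ acting on $L$ alone, whatever the value of $b$.
\end{Lem}

\begin{proof}~\\
\textit{The plane.}
Choose the frame so that $b=b_2e_2$ with $b_2\neq0$, and write $\partial_i=\partial/\partial v_i$.
Apply Lemma~\ref{lem:rules}(b) to the translations $L\mapsto L+sI$ and $v\mapsto v+sIJw$, where $w\in\R^2$.
It shows that $\cL$ contains
\[
\rho=(-Jv\cdot\partial_v;\ 0,1),\qquad N_w=(L\,w\cdot\partial_v;\ IJw,0).
\]
The flow of $\rho$ rotates the body frame, acting on $v$, $\partial_v$ and $\xi_v$ together.
The flow of $N_{e_1}$ is $v\mapsto v+sLe_1$, $x\mapsto x+sIRe_2$.
Substituting it in $X$ gives exactly $X+sZ$, where
\[
Z=\big(\delta b_2v_2\partial_1-I^{-1}L^2\partial_2+L\,w_0\cdot\partial_v;\ 2Le_1,0\big),\qquad w_0=\delta(E/I-D)e_1 .
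\]
So $Z\in\cL$.
Under a half turn of the frame, the term $\delta b_2v_2\partial_1$ is even and all other terms are odd.
Hence $v_2\partial_1\in\cL$.
A quarter turn gives $v_1\partial_2\in\cL$, so $\cL$ contains $\mathfrak{sl}_2$ acting on $v$.

Subtracting an element of this $\mathfrak{sl}_2$ from $\rho$ gives $(0;0,1)\in\cL$.
The time-$\pi$ map of this field changes only the sign of $\xi_v$.
So the $\xi_v$ part of any field in $\cL$ lies in $\cL$.
Applying this to $N_w$ and $Z$, and rotating, we find that $\cL$ contains
\[
(0;w,0),\qquad (0;Lw,0),\qquad L\,w\cdot\partial_v,\qquad L^2w\cdot\partial_v\qquad(w\in\R^2).
\]

Next substitute the admissible shear $v\mapsto v+sLe_2$.
The $s^2$ term is a multiple of $L\partial_2$.
Modulo the fields just listed,
\[
\phi_s^*X\equiv X+s\,\delta b_2\,(v_2\partial_2-L\partial_L).
\]
Thus $v_2\partial_2-L\partial_L\in\cL$.
Combining it with $\mathfrak{sl}_2$ shows that $(v,L)\mapsto(sv,s^{-2}L)$ is admissible for $s>0$.
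This map pulls $X$ back to $-s^3\delta b_2v_2\partial_L+\bo(s)$, so $-b_2v_2\partial_L\in\cW$.
A half turn reverses its sign, and hence $v_2\partial_L\in\cL$.
The linear fields found so far generate $\mathfrak{sl}_3$.

\textit{Space.}
Write fields as $(\dot v,\dot L;\xi_v,\xi_\omega)$, omitting $\xi$ when it is zero.
The translation $L\mapsto L+sI\zeta$ gives
\[
\phi_s^*X\equiv X+s\,\rho_\zeta+s\,(0,\ I\zeta\times I^{-1}L).
\]
Let $\mathcal M$ be the space of matrices $M$ with $(0,ML)\in\cL$.
It contains $\hat wI^{-1}$ for all $w\in\R^3$, where $\hat w\,y=w\times y$.
Because $\rho_\zeta\in\cL$, it is invariant under conjugation by $\SO(3)$.
Scalar, skew and traceless symmetric matrices are inequivalent irreducible representations of that group.

The skew part $\frac12(\hat wI^{-1}+I^{-1}\hat w)$ is nonzero for $w\neq0$, because $I$ is positive definite.
Hence $\mathcal M\supset\mathfrak{so}_3$.
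If $I$ is not scalar, the symmetric part $\frac12[\hat w,I^{-1}]$ is traceless and nonzero for some $w$, so $\mathcal M\supset\mathfrak{sl}_3$.
This proves the second assertion.

We now have an admissible group $\mathsf K=\SO(3)\times\SO(3)$.
Its first factor rotates $L$ alone, and its second rotates the frame and $v$ but not $L$.
Translating $v$ gives $(w\times I^{-1}L,0;w,0)\in\cL$.
Averaging over the first factor shows that $(0,0;w,0)\in\cL$, and therefore $(w\times I^{-1}L,0)\in\cL$.
The linear maps from $L$ to $v$ form an irreducible representation of $\mathsf K$.
So $(ML,0)\in\cL$ for every matrix $M$.

Substitute the admissible shear $v\mapsto v+s\,bL$.
Modulo fields $(ML,0)$, which include the $s^2$ term,
\[
\phi_s^*X\equiv X+s\,\big(\delta bb^Tv+Q(L),\ -\delta b^TbL;\ bL,0\big),
\]
where $Q$ is quadratic.
The coefficient of $s$ lies in $\cL$, and its average over $\mathsf K$ is $\frac\delta3\tr(bb^T)\,(v,-L)$.
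Since $b\ne0$, the map $(v,L)\mapsto(sv,L/s)$ is admissible for $s>0$.
It pulls $X$ back to $-s^2\delta\,(0,b^Tv)+\bo(s)$.
Lemma~\ref{lem:rules}(b,c) gives $(0,b^Tv)\in\cL$, and irreducibility gives $(0,Mv)\in\cL$ for all $M$.
The two off-diagonal blocks generate $\mathfrak{sl}_6$.
Finally, subtracting a linear field from $\rho_\zeta$ gives $(0,0;0,\zeta)\in\cL$.
\end{proof}

\subsection{Generating nonlinear maps}

\begin{Lem}\label{lem:all}
If $b(r_0)\ne0$, then $\cL$ contains every smooth $(Y;\xi)$ with $\operatorname{div}Y=0$.
\end{Lem}

\begin{proof}
By Lemma~\ref{lem:linear}, all of $\SL_d(\R)$ is admissible, and $X\equiv(B+\kappa z;\,v,\Omega)$ for a scalar $\kappa$.
The map $(v,L)\mapsto(s^{-(d-n)/n}v,\,sL)$ has determinant $1$.
It pulls this field back to $s\,(B;0,\Omega)+\bo(1)$, so $(B;0,\Omega)\in\cW$.
No nonzero linear function or homogeneous quadratic vector field is invariant under $\SO(d)$.
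Lemma~\ref{lem:rules}(c) thus gives $(B;0,\Omega)\in\cL$.

The divergence-free homogeneous quadratic fields form an irreducible representation of $\SL_d(\R)$ of dimension greater than $d$.
The linear maps $\xi$ form a sum of copies of the dual representation, which has dimension $d$.
Therefore $\cL$ contains $(0;0,\Omega)$ and $B$ separately, and with $B$ it contains every divergence-free quadratic field.

Call $\ell(z)^kw$ a \emph{shear} of degree $k$ if $\ell$ is linear and $\ell(w)=0$.
For three distinct coordinates $y_1,y_2,y_3$,
\[
[y_2^2\partial_{y_1},\,y_3^k\partial_{y_2}]=-2y_2y_3^k\partial_{y_1},\qquad
[y_3\partial_{y_2},\,y_2y_3^k\partial_{y_1}]=y_3^{k+1}\partial_{y_1}.
\]
By induction and invariance under $\SL_d(\R)$, all shears lie in $\cL$.

Shears span a dense subspace of the divergence-free fields, an observation due to \citet{And90}.
Indeed, such a field has the form $Y^i=\sum_j\partial A^{ij}/\partial z_j$ with $A$ skew.
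Approximate $A$ in $\Cl$ by a polynomial, and write that polynomial as a sum of terms $\ell^{k+1}A_0$ with $A_0$ constant and skew.
Each nonconstant term produces the shear $(k+1)\ell^kA_0\nabla\ell$.
Hence $\cL$ contains every smooth divergence-free $Y$.

The $L$ components of such a field can be prescribed freely, by solving for its $v_1$ component.
Bracketing with $(0;0,\Omega)$ by Eqn.~\eqref{eq:bracket} thus yields $(0;0,\xi_\omega)$ for every smooth $\xi_\omega$.
Brackets of these with the constant fields $(0;w,0)$ span all $(0;\xi_v,0)$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{th:univ}]
First let $\Psi_0$ be a diffeomorphism with Jacobian determinant $1$, and let $\Gamma_0\colon\R^d\to\SE(n)$ be smooth.
The maps
\[
\Psi_0(0)+\frac{\Psi_0(sz)-\Psi_0(0)}{s},\qquad \Gamma_0(sz),\qquad 0\le s\le1,
\]
join $(\Psi_0,\Gamma_0)$ smoothly to a volume-preserving affine map and a constant.
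Both $\SL_d(\R)\ltimes\R^d$ and $\SE(n)$ are connected.
So $(z,g)\mapsto(\Psi_0(z),g\,\Gamma_0(z))$ is the endpoint of an isotopy generated by time-dependent fields $(Y_s;\xi_s)$ with $\operatorname{div}Y_s=0$.
Approximating these by fields piecewise constant in time, and using Lemma~\ref{lem:all}, shows that this map is instantaneous.

Let $\Phi_\gamma(z,g)=(\Pi_\gamma(z),g\,\Gamma_\gamma(z))$ and $\Phi(z,g)=(\Psi(z),g\,\Gamma(z))$.
By the hypothesis on the Jacobian, $\Phi_\gamma^{-1}\circ\Phi$ has the form just treated.
Choose strokes of sizes tending to zero whose evolution maps converge to it, and let $t_i$ be their durations.

Define $\gamma_i$ to be the $i$th stroke on $[0,t_i]$, followed by $\gamma\circ s_i$ on $[t_i,T]$.
Here $s_i\colon[t_i,T]\to[0,T]$ is smooth, onto, nondecreasing and constant near its ends, with $s_i'$ uniformly bounded and tending to $1$ on $(0,T)$.
Then $\gamma_i$ extends to a smooth $T$-periodic gait, and $\gamma_i\to\gamma$ uniformly.
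On $[t_i,T]$ the velocities converge in $L^1$.
Since Eqn.~\eqref{eq:eom} is affine in $\dot r$, the evolution maps over $[t_i,T]$ converge to $\Phi_\gamma$ in $\Cl$.
The evolution maps over $[0,T]$ therefore converge to $\Phi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:many}]
Write $j(\gamma)=e^{-(d-1)\kappa}$, with $\kappa>0$.
Let $\Psi$ be the time-one map of the pendulum $\ddot y+\kappa\dot y+\sin y=0$ in two coordinates, and multiplication by $e^{-\kappa}$ in the others.
It has Jacobian determinant $j(\gamma)$ and infinitely many hyperbolic sinks.
Choose $\Gamma$ to take the values $g_1,\dots,g_k$ at $k$ of them, and apply Thm.~\ref{th:univ}.
Hyperbolic sinks persist under $C^1$ perturbation, which gives the first claim.

For the second, replace the pendulum map by $(y_1,y_2)\mapsto(A-y_1^2-e^{-\kappa}y_2,\,y_1)$.
For large $A$ this map has a hyperbolic horseshoe \citep{DN79}, which also persists.
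\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:dich}]
Thm.~\ref{th:persist} shows that (a) implies (b), and (b) implies (c).
Suppose the swimmer is not balanced, and fix any $\epsilon$.
If $b(r_0)\ne0$ for some $r_0$, Corollary~\ref{co:many} gives a gait with two stable periodic motions, so (c) fails.

Otherwise $n=3$, $b\equiv0$, and $I(r_0)$ is not scalar for some $r_0$.
The equation for $L$ is then independent of $v$.
By Lemma~\ref{lem:linear}, some stroke, repeated periodically, has a stride map on $L$ that is $C^1$-close to $\operatorname{diag}(2,2,\frac14)$ on the unit ball.
That map has a hyperbolic fixed point whose stable manifold is one-dimensional.
Solutions starting off this manifold do not converge to the corresponding periodic solution for $L$, so (c) fails again.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Agrachev and Caponigro(2009)]{AC09}
A.~A. Agrachev and M.~Caponigro. Controllability on the group of diffeomorphisms. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 26:2503--2509, 2009.

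\bibitem[Agrachev and Kazandjian(2026)]{AK26}
A.~Agrachev and B.~Kazandjian. Approximate controllability on the group of volume-preserving diffeomorphisms. arXiv:2601.16939, 2026.

\bibitem[Agrachev and Sarychev(2005)]{AS05}
A.~A. Agrachev and A.~V. Sarychev. Navier--Stokes equations: controllability by means of low modes forcing. \emph{J. Math. Fluid Mech.}, 7:108--152, 2005.

\bibitem[Anders\'en(1990)]{And90}
E.~Anders\'en. Volume-preserving automorphisms of $\mathbb C^n$. \emph{Complex Variables Theory Appl.}, 14:223--235, 1990.

\bibitem[Arnold et~al.(2006)]{AKN06}
V.~I. Arnold, V.~V. Kozlov, and A.~I. Neishtadt. \emph{Mathematical Aspects of Classical and Celestial Mechanics}. Springer, third edition, 2006.

\bibitem[Beauchard and Pozzoli(2026)]{BP26}
K.~Beauchard and E.~Pozzoli. Small-time controllability of affine systems and quadratic Lie brackets. arXiv:2611.02293, 2026.

\bibitem[Borisov et~al.(2018)]{BMV18}
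A.~V. Borisov, I.~S. Mamaev, and E.~V. Vetchanin. Dynamics of a smooth profile in a medium with friction in the presence of parametric excitation. \emph{Regul. Chaotic Dyn.}, 23:480--502, 2018.

\bibitem[Devaney and Nitecki(1979)]{DN79}
R.~Devaney and Z.~Nitecki. Shift automorphisms in the H\'enon mapping. \emph{Comm. Math. Phys.}, 67:137--146, 1979.

\bibitem[Eldering and Jacobs(2016)]{EJ16}
J.~Eldering and H.~O. Jacobs. The role of symmetry and dissipation in biolocomotion. \emph{SIAM J. Appl. Dyn. Syst.}, 15:24--59, 2016.

\bibitem[Gonzalez-Rodriguez and Lauga(2009)]{GL09}
D.~Gonzalez-Rodriguez and E.~Lauga. Reciprocal locomotion of dense swimmers in Stokes flow. \emph{J. Phys.: Condens. Matter}, 21:204103, 2009.

\bibitem[Jacobs(2012)]{Jac12}
H.~O. Jacobs. Swimming as a limit cycle. arXiv:1211.2682, 2012.

\bibitem[Jurdjevic and Kupka(1985)]{JK85}
V.~Jurdjevic and I.~Kupka. Polynomial control systems. \emph{Math. Ann.}, 272:361--368, 1985.

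\bibitem[Kazandjian et~al.(2025)]{KPS25}
B.~Kazandjian, E.~Pozzoli, and M.~Sigalotti. Orbits and attainable Hamiltonian diffeomorphisms of mechanical Liouville equations. arXiv:2509.24960, 2025.

\bibitem[Kelly and Murray(1996)]{KM96}
S.~D. Kelly and R.~M. Murray. The geometry and control of dissipative systems. In \emph{Proc. 35th IEEE Conference on Decision and Control}, 1996.

\bibitem[Kobayashi and Nomizu(1963)]{KN63}
S.~Kobayashi and K.~Nomizu. \emph{Foundations of Differential Geometry}, volume~1. Interscience, 1963.

\bibitem[Kvalheim et~al.(2019)]{KBR19}
M.~D. Kvalheim, B.~Bittner, and S.~Revzen. Gait modeling and optimization for the perturbed Stokes regime. arXiv:1906.04384, 2019.

\bibitem[Shapere and Wilczek(1987)]{SW87}
A.~Shapere and F.~Wilczek. Self-propulsion at low Reynolds number. \emph{Phys. Rev. Lett.}, 58:2051--2054, 1987.

\bibitem[Stark(1997)]{Sta97}
J.~Stark. Invariant graphs for forced systems. \emph{Physica D}, 109:163--179, 1997.

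\end{thebibliography}

\end{document}
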